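\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}

\title{The Limits of Planning from Truthful Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truth-telling reservation tells a coordinator how likely a user is
to need a resource, but not when the user will know more. We measure
the cost of this omission when the price grows by a fixed factor per
period, from $1$ to $R$. In the worst case, a coordinator who hears
every updated likelihood spends $R^{1/2+o(1)}$ times as much as one
who shares the user's information. If the user also reports the
distribution of his future likelihoods, the ratio is $R^{1/4+o(1)}$.
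With one more order of beliefs it is $R^{1/7+o(1)}$. At order $k$ the
exponent lies between $\Omega(1.619^{-k})$ and $O(1.548^{-k})$. The
lower bounds use a rare need and hold whatever the payment scheme. The
upper bounds hold for all finite information structures and any number
of independent users, but take truthful reporting as given.
\end{abstract}

\pagebreak
\section{Introduction}

Computing capacity, like an airline seat, is cheap when ordered early
and expensive when ordered late. Whoever orders it for someone else
must therefore decide whether to buy now or to wait for news, and the
news usually reaches the customer alone.

Wu, Zhang and Huberman \cite{wzh} designed option contracts that pass
such news on. In every period the user finds it optimal to disclose
his current likelihood of needing the resource, and a coordinator
places orders accordingly. In a large pool of independent users whose
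total demand concentrates around its mean, these likelihoods are all
the coordinator needs. The contracts are also recommended for peak
demands and rare events, however, and there the total demand need not
concentrate. The right order then depends on whether the uncertainty
will be resolved before the price rises, which a likelihood does not
say.

The natural repair is to ask for more. The user could report the
distribution of his future likelihoods, then the distribution of his
future reports of that kind, and so on. These reports are the iterated
prediction processes of Aldous \cite{aldous} and of Hoover and Keisler
\cite{hk}, who showed that the hierarchy does not collapse at any
finite order. Bartl, Beiglb\"ock and Pammer \cite{bbp} showed that
optimal stopping values are sensitive to higher orders. Karni
\cite{karni} studied the elicitation of second order beliefs. Closest
to our question, Chambers and Lambert \cite{cl} showed how to elicit
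the whole hierarchy, proved that it suffices for essentially any
dynamic decision problem, and argued that the higher orders are
needed. Thus it is known that low orders can lose something. We know
of no earlier result on the rate at which the loss falls with the
order. Work on rent-or-buy problems with calibrated forecasts
\cite{svw} asks a different question, since it compares the use of a
single forecast with hindsight.

This paper bounds that rate from both sides. Let the price rise
geometrically from $1$ to $R$, and let $\rho_k$ be the best worst-case
ratio between the cost of a coordinator who receives true reports of
order $k$ and the cost of a fully informed one. We prove that, for
fixed $k$, a fixed growth rate and finite information structures,
\begin{equation}
R^{1/f_k-o(1)} \le \rho_k \le R^{1/g_k+o(1)} .
\end{equation}
Here $f_k=2,4,7,12,20,\dots$ is one less than a Fibonacci number,
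$g_k=f_k$ for $k\le3$, and $g_k\ge1.548^{k+1}-1$ in general. The case
$k=1$ limits every improvement of \cite{wzh} that still plans from
likelihoods alone. The other cases show how much can be gained by
asking further questions. We do not determine the exact exponent for
$k\ge4$, and our upper bounds concern information only: we do not
design payments for the higher order reports.

We begin with three periods, where the loss can be computed exactly.
We then pass to many periods, construct a user who defeats reports of
any given order, and state the upper bound. After that we draw the
consequences for profitability and for pools of users. The lemmas
behind the upper bound are in the Appendix.

\section{The Three Period Model}

As in \cite{wzh}, a unit of resource costs $1$, $C$ and $C^2$ in three
successive periods, where $C>1$. We number the periods $0,1,2$. A user
may need one unit in period 2, and if he does it must be supplied.
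Fractions can be bought, and purchases are not refunded. In each
period the coordinator hears the user's true likelihood of need. He
does not know how that likelihood is going to evolve.

\begin{example}
Let $C=100$. Two users each report a likelihood of $0.001$ in period
0. The first will learn his need in period 1, so waiting costs $0.1$
in expectation. The second will learn nothing until period 2, so
waiting costs $10$, and one should buy at once for $1$.
\end{example}

The coordinator cannot tell these users apart in period 0. His best
compromise is to buy half a unit, and he then spends $5.5$ times the
optimum on either of them. This is the worst case.

\begin{theorem}\label{th:three}
With three periods and true likelihoods as the only reports, the best
ratio to the informed expected cost that a coordinator can guarantee
for every user is $(1+\sqrt C)/2$.
\end{theorem}

\begin{proof}
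Let $p$ and $p'$ be the likelihoods in periods 0 and 1. In period 1 it
is optimal to buy what is missing exactly when $C^2p'\ge C$, and the
coordinator can do so. A unit postponed in period 0 therefore costs
$W=\E\min(C,C^2p')$, and the informed cost is $\min(1,W)$.

Put $w=Cp$, so that $w\le W\le Cw$. If $w\ge1$ it is optimal to buy at
once, and if $Cw\le1$ it is optimal to wait. Otherwise $W=w$ for a
user who learns everything in period 1, and $W=Cw$ for a user who
learns nothing. If the coordinator buys $x$ in period 0, his ratio
$(x+(1-x)W)/\min(1,W)$ is largest at one of these two ends. With
$A=1/w-1$ and $B=Cw-1$, his best guarantee is
\begin{equation}
\min_{0\le x\le1}\max\{1+xA,\;1+(1-x)B\}=1+\frac{AB}{A+B}.
\end{equation}
Since $(1+\sqrt{AB})^2\le(1+A)(1+B)=C$, we have
$AB/(A+B)\le\sqrt{AB}/2\le(\sqrt C-1)/2$. Equality holds at
$w=1/\sqrt C$.
\end{proof}

With three periods, one extra question removes the loss, since the
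distribution of $p'$ determines $W$. With more periods this is no
longer so.

\section{Multi Period Reservations of Higher Order}

\subsection{The information structure}

Let the periods be $0,\dots,m$, let the price in period $t$ be $C^t$,
and put $R=C^m$. An \emph{information structure} consists of a finite
probability space, a filtration $\cF_0\subseteq\dots\subseteq\cF_m$
describing what the user knows, and the event $N\in\cF_m$ that he
needs a unit. A \emph{plan} is an adapted sequence of purchases
$x_t\ge0$ with $\sum_t x_t\ge1_N$. Its cost is $\E\sum_t C^tx_t$. We
write $V$ for the least cost of a plan. This is also what the user
would pay by dealing with the provider himself.

The \emph{reports} are defined recursively. The report $Z^0_t$ is
blank for $t<m$, and $Z^0_m=1_N$. For $j\ge0$,
\begin{equation}
Z^{j+1}_t=\text{the conditional law of }(Z^j_0,\dots,Z^j_m)
\text{ given }\cF_t .
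\end{equation}
Thus $Z^1_t$ is the likelihood $P(N\mid\cF_t)$ elicited in \cite{wzh},
and $Z^2_t$ is the joint distribution of all the user's likelihoods,
as seen in period $t$. Let $\cH^j_t=\sigma(Z^j_0,\dots,Z^j_t)$. The
conditional law of a report already made is a point mass, so
$\cH^j_t\subseteq\cH^{j+1}_t\subseteq\cF_t$.

\subsection{The coordinator game of order $k$}

Fix $k\ge1$. The game proceeds as follows.

\begin{enumerate}
\item (Before period 0) The coordinator chooses a \emph{rule}, which
assigns an amount in $[0,1]$ to each possible history of reports of
order $k$. He does not know the information structure.

\item (Period $t<m$) The user reports $Z^k_t$, and the coordinator
buys the amount that his rule assigns to $(Z^k_0,\dots,Z^k_t)$.

\item (Period $m$) If the user needs the unit, the coordinator buys
whatever is missing at price $R$.
\end{enumerate}

Let $\rho_k$ be the infimum of the numbers $\rho$ for which some rule
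costs at most $\rho V$ on every information structure. It is
nonincreasing in $k$, and Theorem~\ref{th:three} gives $\rho_1$ for
$m=2$. The cost is convex in the rule, so randomization does not help.

\subsection{A user who is hard to plan for}

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put
$f_k=F_{k+3}-1$.

\begin{theorem}\label{th:lower}
For all $C>1$ and $m,k\ge1$,
\begin{equation}\label{eq:lower}
\rho_k\ge\frac{C^{\lfloor m/f_k\rfloor}}{1+(C-1)m}.
\end{equation}
The bound comes from a single information structure, so it holds even
if the coordinator knows that structure.
\end{theorem}

The user we construct owns $k$ alarm clocks, each of which may fail to
ring. When a clock rings he learns whether and when the next one will
ring, and the last clock tells him his need. He knows the setting of
the first clock from the start, and this is the one fact that his
reports leave out. The chance of continued silence falls exactly as
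fast as the price rises, an equalizing device familiar from
rent-or-buy lower bounds \cite{kmmo}.

\begin{proof}
Let $u=\lfloor m/f_k\rfloor$. We may assume $u\ge1$, since otherwise
the bound is below 1. Define
\begin{equation}\label{eq:fib}
d_0=0,\qquad d_1=u,\qquad d_{i+1}=d_i+d_{i-1}+u .
\end{equation}
Then $d_i=(F_{i+2}-1)u$, and $d_{k+1}=f_ku\le m$. Take independent
variables $T_1,\dots,T_{k+1}$. For $i\le k$, the ringing time $T_i$
lies in $\{d_{i-1}+1,\dots,d_i\}\cup\{\infty\}$, with
\begin{equation}
P(T_i>t)=C^{d_{i-1}-t}\qquad(d_{i-1}\le t\le d_i).
\end{equation}
The last variable $T_{k+1}$ is $\infty$ with probability
$C^{d_k-d_{k+1}}$ and is 0 otherwise. The need is
$N=\{T_{k+1}=\infty\}$.

For $1\le i\le k+1$, let $O^i_t$ record the triples $(l,T_l,T_{l+1})$
with $i\le l\le k$ and $T_l\le t$, together with $1_N$ if $t=m$. The
user's information is $\cF_t=\sigma(T_1,O^1_t)$.

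\emph{The informed cost.} Let the user buy a unit as soon as he learns
that some $T_i$ is infinite. This covers $N$, because he learns the
first infinite value either in period 0 or when the preceding clock
rings. For $i\le k$ we have
\begin{align*}
\E[C^{T_i};\,T_i<\infty]&=(C-1)(d_i-d_{i-1})\,C^{d_{i-1}},\\
P(T_{i+1}=\infty)&=C^{d_i-d_{i+1}}=C^{-u-d_{i-1}},
\end{align*}
where the last step uses Eq.~(\ref{eq:fib}). Also
$P(T_1=\infty)=C^{-u}$. By independence,
\begin{equation}\label{eq:V}
V\le C^{-u}+\sum_{i=1}^k(C-1)(d_i-d_{i-1})\,C^{-u}
\le\bigl(1+(C-1)m\bigr)C^{-u}.
\end{equation}

\emph{What the reports reveal.} We claim that $Z^j_t$ is a function of
$O^{k+1-j}_t$ for $0\le j\le k$. This is clear for $j=0$. Suppose it
holds for some $j<k$, and put $i=k-j$. The whole path of $Z^j$ is then
a function of $W=(T_{i+1},\dots,T_{k+1})$.

Condition on $(T_1,\dots,T_i,O^i_t)$, which includes all the
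information in $\cF_t$. By independence, the resulting law of $W$ is
its prior law conditioned on $O^{i+1}_t$, and also on $T_{i+1}$ if
$T_i\le t$. This is a function of $O^i_t$ alone. Since $O^i_t$ is
$\cF_t$-measurable, it is also the law of $W$ given $\cF_t$. The claim
follows for $j+1$. In particular, the reports of order $k$ up to
period $t$ are functions of $O^1_t$.

\emph{The coordinator's cost.} Let $S_t$ be the event that no clock
has rung by period $t$. For $t<m$ the record $O^1_t$ is constant on
$S_t$, so the coordinator buys a fixed amount $\xi_t$ there. Likewise
he buys a fixed amount $\xi_m$ on $S_m\cap N$ in the last period. That
event lies in every $S_t$, so $\sum_t\xi_t\ge1$. Moreover,
\[
P(S_t)=C^{-\min(t,d_k)}\ge C^{-t},\qquad
P(S_m\cap N)=C^{-d_{k+1}}\ge C^{-m}.
\]
His cost is therefore at least $\sum_t C^t\xi_tC^{-t}\ge1$. Comparing
with Eq.~(\ref{eq:V}) gives the theorem.
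\end{proof}

\subsection{What higher orders achieve}

There is an easy way to use reports of order $k$. Restrict purchases
to the last periods with price at most $R^{i/(k+1)}$, for
$i=1,\dots,k+1$. This loses at most a factor $R^{1/(k+1)}$, and
backward induction over $k+1$ dates uses only $k$ orders. That
exponent is far larger than the one in Theorem~\ref{th:lower}. Our
main result is that the true exponent does fall geometrically with
$k$. Put
\begin{equation}
\lambda=2^{\log_32}=1.5485\ldots,
\end{equation}
and let $g_1=2$, $g_2=4$, $g_3=7$, and
$g_k=\lceil\lambda^{k+1}\rceil-1$ for $k\ge4$.

\begin{theorem}\label{th:upper}
For all $C>1$ and $m,k\ge1$, there is a rule which, given true reports
of order $k$, costs at most
\begin{equation}\label{eq:upper}
(2+\log_2R)^{13k+32}\,R^{1/g_k}\,V
\end{equation}
on every finite information structure.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:known} in the Appendix gives such a rule for each
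information structure separately. Lemma~\ref{lm:universal} then gives
one rule for all of them.
\end{proof}

\noindent\underline{Remark:} The proof uses duality and compactness.
It shows that the rule exists and does not give an efficient way of
computing it.

\section{Consequences for Reservation Mechanisms}

\subsection{How many orders to ask for}

Table~\ref{tb:exp} compares the two theorems. For $k\le3$ they agree
up to a power of $\log R$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
order $k$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
lower bound $1/f_k$ & $1/2$ & $1/4$ & $1/7$ & $1/12$ & $1/20$ & $1/33$\\
upper bound $1/g_k$ & $1/2$ & $1/4$ & $1/7$ & $1/8$ & $1/13$ & $1/21$\\
\hline
\end{tabular}
\caption{\label{tb:exp}Bounds on the exponent of $R$ in $\rho_k$, for
fixed $C$ and $m\to\infty$.}
\end{table}

At any fixed order the loss is exponential in the number of periods.
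Logarithmically many orders are necessary and sufficient to make it
quasi-polynomial.

\begin{corollary}
Fix $C>1$ and $\epsilon\in(0,1)$, let $\varphi=(1+\sqrt5)/2$, and let
$m\to\infty$. If $k\le(1-\epsilon)\log_\varphi m$, then
$\rho_k\ge\exp(\Omega(m^\epsilon))$. If $k\ge\log_\lambda m$, then
$\rho_k\le m^{O(\log m)}$.
\end{corollary}

\begin{proof}
In the first case $f_k=O(m^{1-\epsilon})$, and Theorem~\ref{th:lower}
applies. In the second it is enough to take
$k=\lceil\log_\lambda m\rceil$. Then $g_k\ge m/2$, so
$R^{1/g_k}\le C^2$ in Theorem~\ref{th:upper}.
\end{proof}

\subsection{Profitability}

Conditions A and B of \cite{wzh} require that the coordinator profit,
and that the user prefer him to the provider. Suppose that his only
customer is the user of Theorem~\ref{th:lower}, and that he plans from
true reports of order $k$. To break even he must collect at least 1 in
expectation, whereas the user's outside cost is bounded by
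Eq.~(\ref{eq:V}). For fixed $C$ and $k$ and large $m$, no payment
scheme can therefore meet both conditions. This is consistent with the
profitability result of \cite{wzh}, which rests on the law of large
numbers.

\subsection{Many users}

The number of users does not by itself remove the loss, nor does it
make the loss worse. Suppose that the coordinator holds a common stock
for $n$ users and must cover their total demand. We compare him with a
coordinator who shares the information of all of them.

\begin{corollary}
For any $n$ users with independent finite information structures and
true reports of order $k$, the ratio of Theorem~\ref{th:upper} can
still be guaranteed. For every $n$ there are $n$ independent,
identically distributed users, with expected total demand below 1, for
whom the ratio is at least half the bound in Eq.~(\ref{eq:lower}).
\end{corollary}

\begin{proof}
Let $N_i$ be the event that at least $i$ units are needed, and give it
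the joint filtration. By independence, the conditional law of the
users' paths of reports of order $j$ is the product of their reports
of order $j+1$. By induction on $j$, the report of order $k$ about
$N_i$ is thus a fixed function of the users' reports of order $k$. Run
the rule of Theorem~\ref{th:upper} for each $N_i$ and add up the
purchases. For comparison, the part of an informed coordinator's stock
that lies between $i-1$ and $i$ is a plan for $N_i$. His cost is
therefore at least the sum of the informed costs of the $N_i$, which
proves the first statement.

For the second, let each user learn in period 0 whether he is active,
which has probability $1/(2n)$. An active user is as in
Theorem~\ref{th:lower}, and an inactive one needs nothing. The
informed cost is at most $V/2$. With probability at least $1/4$
exactly one user is active, and conditionally on this the
coordinator's expected cost is at least 1. The ratio is at least
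$1/(2V)$.
\end{proof}

\section{Conclusion}

We have bounded how well one can plan from truthful reservations when
prices rise geometrically. For a rare need, likelihoods alone can lose
about the square root of the price spread. Second and third order
reports reduce the worst-case loss to about its fourth and seventh
roots. Beyond that the exponent decreases geometrically, but it stays
positive at every fixed order.

Two questions remain. The first is whether the Fibonacci exponent
$1/f_k$ is exact for all $k$, as it is for $k\le3$. The second is
whether contracts as simple as those of \cite{wzh} can make higher
order reports truthful while leaving both parties a gain. Protocols
that elicit the entire hierarchy exist \cite{cl}, but we have not
examined their effect on profit and participation.

\section*{Appendix}

Fix $k\ge1$ and an information structure in which every point has
positive probability. For each integer $i\ge0$, retain the last period,
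if any, whose price lies in $[2^i,2^{i+1})$. This leaves
$L\le1+\log_2R$ periods, including the final one. Postponing each
purchase to the next retained period at most doubles its cost.

Until Lemma~\ref{lm:universal} we number the retained periods
$1,\dots,L$ and write $c_t\in[1,R]$ for their prices. The symbols
$\cF_t$ and $\cH^j_t$ denote the original $\sigma$-algebras at these
periods. By convention, $\cH^j_0$ and $\cH^{-1}_t$ are trivial.

The plan of the proof is as follows. If the coordinator's cost is
high, duality gives a random variable $Y$ that certifies this. It may
fail to be a certificate against the user, who can foresee more of $Y$
than his reports show. We therefore average $Y$ so that its dependence
on the higher orders stops earlier, and Lemma~\ref{lm:stair} finds
suitable stopping points. The following property of the reports drives
the argument.

\begin{lemma}\label{lm:ci}
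Let $t\ge1$, $\cH^j_t\subseteq\cG\subseteq\cF_t$ and
$\cX\subseteq\cH^{j-1}_L$. Then
\begin{enumerate}
\item[(a)] $\E[W\mid\cF_t]=\E[W\mid\cG]$ for every
$\cG\vee\cX$-measurable $W$;
\item[(b)] $P(E\mid\cG\vee\cX)=P(E\mid\cG)$ for every $E\in\cF_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ there is nothing to prove. For $j\ge1$, the conditional
probability given $\cF_t$ of any event in $\cX$ is a function of
$Z^j_t$, so it is $\cG$-measurable. Hence $\cX$ and $\cF_t$ are
conditionally independent given $\cG$. Statements (a) and (b) are two
standard forms of this fact.
\end{proof}

A \emph{staircase} is an integer vector $G=(\tau_0,\dots,\tau_k)$ with
$L\ge\tau_0\ge\dots\ge\tau_k\ge0$. It stands for the $\sigma$-algebra
$\sigma(G)=\bigvee_j\cH^j_{\tau_j}$, which contains the reports of
order $j$ up to period $\tau_j$. Staircases are compared
coordinatewise. Their join $\vee$ is the coordinatewise maximum, which
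corresponds to the join of $\sigma$-algebras.

The \emph{length} of $G$ is $|G|=\tau_0$. We say that $G$ has
\emph{level} $j$ if $\tau_0=\dots=\tau_j$, so that level $j+1$ implies
level $j$. Only the zero staircase is said to have level $k+1$. A
staircase of level $j$ and length $t\ge1$ satisfies
$\cH^j_t\subseteq\sigma(G)\subseteq\cF_t$, as Lemma~\ref{lm:ci}
requires. Finally, $[j,t]$ denotes the staircase with
$\tau_0=\dots=\tau_j=t$ and all other entries zero, and $[-1,t]$
denotes the zero staircase.

The next lemma is purely combinatorial.

\begin{lemma}\label{lm:stair}
Let $b>0$ and $\ell_1,\dots,\ell_L$ be real numbers with
$\ell_L<g_kb$. Let $D\ge0$ be a nondecreasing function on staircases
with $D([k,t])\le\ell_t$ for $1\le t\le L$. Suppose that certain
staircases, including the zero staircase, are called \emph{safe}, and
that the following holds.

Whenever $0\le j\le k$, $G$ is safe of level $j+1$, $t>|G|$, and
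$B=G\vee[j,t]$ is not safe, there is a period $t'$ with
$|G|<t'\le t$ such that
\begin{equation}\label{eq:gain}
D(B\vee X)-D(A\vee X)\ge b+\ell_{t'}-D(A)
\end{equation}
for all $A\le B$ of level $j$ and length $t'$, and all $X\le[j-1,L]$.

Then some staircase of length $L$ is safe.
\end{lemma}

\begin{proof}
Suppose not. Define the slack $s_t(G)=(b+\ell_t-D(G))/b$, which is
nonincreasing in $G$. Eq.~(\ref{eq:gain}) says that slacks add: for
every period $t$,
\begin{equation}\label{eq:add}
s_t(A\vee X)\ge s_{t'}(A)+s_t(B\vee X).
\end{equation}

For $j=k,k-1,\dots,-1$ we construct a list $G_1\le\dots\le G_r$ of
safe staircases of level $j+1$, with positive integer weights
$w_1,\dots,w_r$. Repetitions are allowed. The \emph{position} of $G_i$
is $y_i=|G_i|+1$, which is at most $L$ by our supposition. The list
will satisfy
\begin{equation}\label{eq:inv}
s_t(G_i\vee[j,t])\ge\sum_{l\ge i:\ y_l\le t}w_l
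\qquad\text{for all $i$ and }y_i\le t\le L .
\end{equation}
For $j=k$ the zero staircase with weight 1 will do. Given the list for
some $j\ge0$, we build the list for $j-1$ in one \emph{round}. Write
$w[i,l]=w_i+\dots+w_l$.

\emph{Grouping.} Let $t_i$ be the least $t\ge y_i$ for which
$G_i\vee[j,t]$ is not safe. It exists because $t=L$ qualifies. Since
$G_i\vee[j,y_i-1]=G_i$, the staircase $G_i\vee[j,t]$ is safe for
$y_i-1\le t<t_i$. Say that $i$ \emph{reaches} an index $l\ge i$ if
$y_l\le t_i$. Every index reaches itself.

We split $\{1,\dots,r\}$ into intervals called groups, choosing large
weights first as in the Vitali covering argument. In an interval of
unassigned indices, pick an index $h$ of largest weight as
\emph{leader}. Within that interval, let $\alpha\le h$ be the first
index that reaches $h$, and let $\gamma\ge h$ be the last index that
$h$ reaches. Make $\{\alpha,\dots,\gamma\}$ a group, and repeat on the
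intervals remaining to its left and right.

Let $h<h'$ be the leaders of adjacent groups. One of them was chosen
from an interval containing the other, and left the other out of its
group. In either case $h$ does not reach $h'$, that is,
\begin{equation}\label{eq:sep}
t_h<y_{h'} .
\end{equation}

\emph{The new list.} Replace each group by the two staircases
\begin{align*}
G^-&=G_\alpha\vee[j,y_h-1], &&\text{with weight }w[\alpha,h],\\
G^+&=G_h\vee[j,t_h-1], &&\text{with weight }w[h,\gamma].
\end{align*}
Both have level $j$, and their positions are $y_h$ and $t_h$. Both are
safe, the first because $\alpha$ reaches $h$. The new list is
nondecreasing, by $y_h\le t_h$ and Eq.~(\ref{eq:sep}).

\emph{Checking Eq.~(\ref{eq:inv}).} We first show that if $h$ is a
leader, $i\le h$, $v\le y_h$ and $X\le[j-1,L]$, then
\begin{equation}\label{eq:step}
s_t(G_i\vee[j,v]\vee X)\ge w[i,h]+s_t(G_h\vee[j,t_h]\vee X).
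\end{equation}
Apply the hypothesis to $B=G_h\vee[j,t_h]$ to get a period
$t'\in[y_h,t_h]$. The staircase $A=G_i\vee[j,t']$ has level $j$ and
length $t'$, and $G_i\vee[j,v]\le A\le B$. The old list gives
$s_{t'}(A)\ge w[i,h]$. Thus Eq.~(\ref{eq:add}) implies
Eq.~(\ref{eq:step}).

Now let $G'=G_i\vee[j,v]$ be an entry of the new list, written as in
its definition. Let $t>v$ and $X=[j-1,t]$. Let $h_1<\dots<h_q$ be the
leaders whose entry $G^+$ comes strictly after $G'$ in the new list
and has position at most $t$. Let $e$ be the last old index with
$y_e\le t$.

By Eq.~(\ref{eq:sep}) we can apply Eq.~(\ref{eq:step}) to
$h_1,\dots,h_q$ in turn, starting from $G'\vee X$. The staircase left
at the end is at most $G_{h_q}\vee[j,t]$, where $h_0=i$ if $q=0$.
Applying the old Eq.~(\ref{eq:inv}) to it, we obtain
\begin{align}
s_t(G'\vee X)&\ge w[i,h_1]+w[h_1,h_2]+\dots+w[h_q,e]\nonumber\\
&=w[i,e]+w_{h_1}+\dots+w_{h_q}.\label{eq:total}
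\end{align}
Consider the new entries from $G'$ onward that have position at most
$t$. Each of their weights is a sum of old weights over an interval.
These intervals lie in $\{i,\dots,e\}$, since $y_\gamma\le t_h$ in each
group. They are disjoint, except that each of $h_1,\dots,h_q$ lies in
two of them. So Eq.~(\ref{eq:total}) gives Eq.~(\ref{eq:inv}) for the
new list.

\emph{Growth of the weights.} Let $S$ be the total weight after all
$k+1$ rounds. Eq.~(\ref{eq:inv}) with $j=-1$, $i=1$ and $t=L$ gives
\[
S\le s_L(G_1)\le1+\ell_L/b<1+g_k .
\]
We reach a contradiction by showing that $S\ge1+g_k$.

Let $p=\log_23$. For $x\ge w\ge0$ we have $(x+w)^p\ge x^p+2w^p$,
because $(x+w)^p-x^p$ increases in $x$ and equals $2w^p$ at $x=w$. A
leader has the largest weight in its group. Adding the other weights
to it one at a time, we get
\[
w[\alpha,h]^p+w[h,\gamma]^p\ge2\sum_{l=\alpha}^{\gamma}w_l^p .
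\]
Every round therefore at least doubles $\sum w_l^p$. At the end,
$S\ge(\sum w_l^p)^{1/p}\ge2^{(k+1)/p}=\lambda^{k+1}$. As $S$ is an
integer, this settles $k\ge4$.

For $k\le3$ we count directly. A round raises the total by the weights
of the leaders, one of which is the largest weight in the list. The
first round yields the weights $1,1$. The second yields either the
weights $1$ and $2$ or four weights $1$, so $S\ge3$ for $k=1$. In both
cases the total plus the largest weight is 5. If the third round has
$z$ groups, it thus leaves $2z$ weights with total at least $4+z$, so
$S\ge5$ for $k=2$. After the fourth round the total is at least $5+3$
if $z=1$, at least $6+2$ if $z=2$, and at least $7+1$ if $z\ge3$.
Hence $S\ge8$ for $k=3$.
\end{proof}

\begin{lemma}\label{lm:known}
For each information structure there is a rule whose cost on that
structure is at most the amount in Eq.~(\ref{eq:upper}).
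\end{lemma}

\begin{proof}
Let $U$ be the least cost of a plan that is adapted to $\cH^k$ and
buys only in retained periods. Such a plan defines a rule of no
greater cost, so it is enough to bound $U$. We may assume $U>0$. By
linear programming duality there is a random variable $Y\ge0$, zero
outside $N$, with
\begin{equation}\label{eq:dual}
\E Y=U,\qquad \E[Y\mid\cH^k_t]\le c_t\quad(1\le t\le L).
\end{equation}
Let $Q$ be the probability measure $Q(E)=\E[Y1_E]/U$. Let
$K\le(L+1)^{k+1}$ be the number of staircases, and put
\[
\Lambda=6LK^3,\qquad a=\Lambda^4R^{1/g_k}.
\]
For a staircase $G$ define
\[
Y_G=\E[Y\mid\sigma(G)],\quad M_{G,t}=\E[Y_G\mid\cF_t],\quad
\beta_{G,t}=P(M_{G,t}>ac_t\mid\sigma(G)).
\]
Call $G$ safe at a point $\omega$ if $\beta_{G,t}(\omega)\le1/(2L)$
for all $1\le t\le|G|$. We shall apply Lemma~\ref{lm:stair} at every
point outside two families of exceptional events.

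\emph{Exceptional events.} First, for $G\le G'$,
\begin{equation}\label{eq:bad1}
Q(Y_G>\Lambda Y_{G'})
=\frac1U\,\E[Y_{G'};\,Y_G>\Lambda Y_{G'}]\le\frac1\Lambda .
\end{equation}
Second, let $A\le B$ both have level $j$, let $t'=|A|\ge1$, and let
$X\le[j-1,L]$. Consider the event
\begin{equation}\label{eq:bad2}
E=\Bigl\{\beta_{B,t'}>\frac1{2L}\ \text{ and }\
\Lambda\,Y_{B\vee X}\,Y_A<ac_{t'}\,Y_{A\vee X}\Bigr\}.
\end{equation}
It belongs to $\sigma(B\vee X)$. On $E$ we have $Y_{A\vee X}>0$, and
hence $Y_A>0$. By Lemma~\ref{lm:ci}(b), applied to $\sigma(B)$ in
period $|B|$, the variable $\beta_{B,t'}$ is also the conditional
probability of $\{M_{B,t'}>ac_{t'}\}$ given $\sigma(B\vee X)$.
Therefore
\begin{align*}
U\,Q(E)=\E[Y_{B\vee X}1_E]
&\le2L\,\E[Y_{B\vee X}1_E;\ M_{B,t'}>ac_{t'}]\\
&\le\frac{2L}\Lambda\,
\E\Bigl[M_{B,t'}\frac{Y_{A\vee X}}{Y_A};\ Y_A>0\Bigr]\\
&\le\frac{2L}\Lambda\,\E M_{B,t'}=\frac{2LU}\Lambda .
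\end{align*}
The last inequality uses $\E[Y_{A\vee X}\mid\cF_{t'}]=Y_A$, which is
Lemma~\ref{lm:ci}(a). Together, all the events in
Eqs.~(\ref{eq:bad1}) and (\ref{eq:bad2}) have $Q$-probability at most
$(K^2+2LK^3)/\Lambda\le1/2$.

\emph{Finding a safe staircase.} Fix a point $\omega$ outside these
events with $Y(\omega)>0$, so that every $Y_G(\omega)$ is positive.
Put $\eta=\ln\Lambda$ and $d(G)=\ln Y_G(\omega)$, and define
\[
D(G)=\max\Bigl\{0,\ \max_{G'\le G}d(G')\Bigr\},\qquad
\ell_t=\ln c_t+\eta,\qquad b=\ln a-3\eta .
\]
Then $D$ is nonnegative and nondecreasing, and
$g_kb=g_k\eta+\ln R>\ell_L$. Since $\omega$ avoids the events in
Eq.~(\ref{eq:bad1}), we have $d(G')\le d(G)+\eta$ whenever $G'\le G$.
With Eq.~(\ref{eq:dual}) this gives $D([k,t])\le\ell_t$. It also gives
\begin{equation}\label{eq:dD}
d(A\vee X)-d(A)\ge D(A\vee X)-D(A)-\eta .
\end{equation}
Indeed, if $D(A\vee X)=0$, the right side is $-\eta$. If
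$D(A\vee X)>0$, then $d(A\vee X)\ge D(A\vee X)-\eta$, while
$d(A)\le D(A)$.

Now let $G$ be safe of level $j+1$, let $t>|G|$, and suppose that
$B=G\vee[j,t]$ is not safe. Then $\beta_{B,t'}(\omega)>1/(2L)$ for
some $1\le t'\le t$. We claim that $t'>|G|$. This is clear if $|G|=0$.
Otherwise apply Lemma~\ref{lm:ci} to $\sigma(G)$ and $\cX=\cH^j_t$,
with order $j+1$ and period $|G|$. For every $v\le|G|$, part (a) gives
$M_{B,v}=M_{G,v}$, and part (b) then gives $\beta_{B,v}=\beta_{G,v}$.
The claim follows because $G$ is safe.

Take $A$ and $X$ as in Lemma~\ref{lm:stair}. Since $\omega$ avoids the
event in Eq.~(\ref{eq:bad2}), Eq.~(\ref{eq:dD}) yields
\begin{align*}
D(B\vee X)\ge d(B\vee X)
&\ge\ln(ac_{t'})-\eta+d(A\vee X)-d(A)\\
&\ge b+\ell_{t'}+D(A\vee X)-D(A).
\end{align*}
This is Eq.~(\ref{eq:gain}). By Lemma~\ref{lm:stair}, some staircase
of length $L$ is safe at $\omega$.

\emph{A certificate against the user.} It follows that one fixed
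staircase $G$ of length $L$ is safe on an event $E^*\in\sigma(G)$ with
$Q(E^*)\ge1/(2K)$. Define
\[
Y'=\frac{Y_G}a\,1\{M_{G,t}\le ac_t\text{ for all }1\le t\le L\}.
\]
Since $N\in\sigma(G)$, the variable $Y'$ vanishes outside $N$. Also
\[
\E[Y'\mid\cF_t]\le\frac{M_{G,t}}a\,1\{M_{G,t}\le ac_t\}\le c_t ,
\]
and a union bound conditional on $\sigma(G)$ gives
\[
\E Y'\ge\frac1a\,\E\Bigl[Y_G1_{E^*}\Bigl(1-\sum_t\beta_{G,t}\Bigr)\Bigr]
\ge\frac U{4Ka}.
\]
Every plan adapted to $\cF$ that buys only in retained periods has cost
$\E\sum_tc_tx_t\ge\E[Y'\sum_tx_t]\ge\E Y'$. Some such plan costs at
most $2V$. Hence
\[
U\le8K\Lambda^4R^{1/g_k}V\le(L+1)^{13k+32}R^{1/g_k}V,
\]
where we used $8\le(L+1)^3$ and $\Lambda\le(L+1)^{3k+7}$. Finally,
$L+1\le2+\log_2R$.
\end{proof}

The last step is the minimax argument that underlies Yao's principle
\cite{yao}.

\begin{lemma}\label{lm:universal}
Suppose that each information structure admits a rule of cost at most
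$\rho V$. Then a single rule has cost at most $\rho V$ on all of them.
\end{lemma}

\begin{proof}
A rule is a point $x$ in a product of copies of $[0,1]$, one for each
possible history of reports. This product is compact. On a structure
$\theta$ with informed cost $V_\theta$, the rule costs
\[
J_\theta(x)=\E\Bigl[\sum_{t<m}C^tx_t
+R\,1_N\Bigl(1-\sum_{t<m}x_t\Bigr)^+\Bigr].
\]
This is a continuous convex function of finitely many coordinates.

Take finitely many structures $\theta_i$ and a probability vector
$(\pi_i)$. Form the structure in which the user learns in period 0
that $\theta_i$ applies, an event of probability $\pi_i$. By induction
on the order, his reports on this event are those of $\theta_i$. So
the informed cost is $\sum_i\pi_iV_{\theta_i}$, and a rule $x$ costs
$\sum_i\pi_iJ_{\theta_i}(x)$. The hypothesis gives
\[
\max_\pi\min_x\sum_i\pi_i
\bigl(J_{\theta_i}(x)-\rho V_{\theta_i}\bigr)\le0 .
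\]
By the minimax theorem for convex-concave functions, one rule
satisfies $J_{\theta_i}(x)\le\rho V_{\theta_i}$ for all $i$. The closed
sets $\{x:J_\theta(x)\le\rho V_\theta\}$ thus have the finite
intersection property, and by compactness they share a point.
\end{proof}

\end{document}
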